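# A Lower Bound for Deterministic Methods on Convex Programs with Approximate Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iteration bounds for path following methods on convex programs with $m$ constraints carry a factor $\sqrt m$. We ask how far this factor can be lowered when the curvature of each function is known within a factor $\kappa$, through its own positive semidefinite matrix. Let $\kappa\ge3$, $10^7\ln\kappa\le m\le\kappa$ and $9\le\ln(1/\epsilon)\le(m/\ln\kappa)^{1/2}$. We show that in high dimension every deterministic method needs $\Omega((m/\ln\kappa)^{1/4}\sqrt\kappa\,\ln(1/\epsilon))$ evaluations to find a feasible point of relative accuracy $\epsilon$. This holds for any local oracle, even from an exact analytic center. The bound is sharp up to a factor $O((\ln\kappa)^{1/4})$: a method of centers that starts near a center, and may evaluate at infeasible points, needs $O(m^{1/4}\sqrt\kappa\,\ln(1/\epsilon))$ gradient evaluations.

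**Key Words:** Convex Programming, Method of Centers, Oracle Complexity, Hessian Similarity

## 1. Introduction

We study the number of evaluations needed to solve

$$(CP)\begin{cases}\textit{maximize}&c_0(x)\\ \textit{subject to}&c_i(x)\ge0,\ i=1,\dots,m,\end{cases}$$

where the $c_i:\mathbb R^n\to\mathbb R$ are concave and differentiable. Write $z^*$ for the optimal value and $P_z$ for the set of feasible points with $c_0(x)\ge z$. Our assumptions are:

**A1** We are given $x^0$ and $z^0$ with $c_0(x^0)>z^0$ and $c_i(x^0)>0$, $i=1,\dots,m$.

**A2** The first constraint is a ball, $c_1(x)=r^2-\|x-x_c\|^2$.

**A3** We are given $\kappa\ge1$ and positive semidefinite matrices $A_0,\dots,A_m$, with $A_1$ the identity. Writing $\|v\|_i^2=v^TA_iv$, for all $x,y\in\mathbb R^n$ we have
$$\|y-x\|_i^2\le c_i(x)+\nabla c_i(x)^T(y-x)-c_i(y)\le\kappa\|y-x\|_i^2 .$$

As in [7], put $c_i=c_0-z$ and $A_i=A_0$ for $m<i\le2m$. The *center* $w(z)$ maximizes the potential $F(x,z)=\sum_{i=1}^{2m}\ln c_i(x)$, and $f(x,z)=F(w(z),z)-F(x,z)$ measures proximity to it. We call $x$ *$\epsilon$-optimal* if it is feasible and $z^*-c_0(x)\le\epsilon(z^*-z^0)$.

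Following the centers $w(z)$ is an idea of Huard [6], and Renegar [11] proved an iteration bound proportional to $\sqrt m$ for linear programs. Mehrotra and Sun [8] and Sun and Qi [12] obtained the same dependence on $m$ for convex programs under Hessian similarity, of which A3 is a form. Mehrotra and Ozevin [7] bound each curvature from above by a multiple of the identity and let the ball constraint supply a bound from below. They obtain $O(\rho^{-3}\sqrt m|\ln\epsilon|)$ iterations, where $\rho$ compares the two bounds and depends on the smallest slack. They conclude by proposing to replace the identity matrices with approximate Hessians of the individual functions. Assumption A3 describes such approximations, and $\kappa$ measures their quality.

Later work might suggest that the dependence on $m$ can be removed when only evaluations are counted. If all functions are measured in one norm, Nesterov [10, Section 2.3] and Zhang and Lan [15] solve constrained problems at nearly the accelerated rate of unconstrained ones. The basic method of Doikov and Nesterov [3] carries over to A3 and needs $O(\kappa\ln(1/\epsilon))$ evaluations for every $m$, but it is not accelerated. Vladu [13] follows a central path with gradients only, at a cost that grows with $n$. Lower bounds for interior point methods such as [1] concern linear programs, which one evaluation reveals completely.

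We show that under A3 the accelerated rate $\sqrt\kappa$ costs a deterministic method a power of $m$, and that this power is $1/4$. In the range of parameters given in the abstract, Theorem 4.1 shows that more than
$$10^{-6}\,(m/\ln\kappa)^{1/4}\sqrt\kappa\,\ln(1/\epsilon)$$
evaluations are needed, whether or not the method follows a path. For $m\le\kappa^2$, Theorem 5.1 shows that $1+2\lceil90\,m^{1/4}\sqrt\kappa\ln(1/\epsilon)\rceil$ gradient evaluations suffice from a point near a center. Our examples use different, singular matrices $A_i$, so we claim no lower bound for the identity matrices analyzed in [7].

The examples hide a chain of directions, in the manner of Nemirovsky and Yudin [9] and Nesterov [10]. The links of the chain have flat regions, as in Woodworth and Srebro [14]. The power of $m$ comes from a further mechanism. A constraint with more slack lets a method move faster along its chain. We draw the relevant constraints at random from a large pool, so that little slack can be prepared for them in advance. One extra constraint, built as the method runs, keeps the method from reassigning the slack afterwards.

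Section 2 describes the examples and the adversary. Section 3 collects their basic properties, and Section 4 proves the lower bound. Section 5 gives the matching algorithm, and Section 6 lists what remains open.

## 2. Basics

In the lower bound an *evaluation* at $y\in\mathbb R^n$ returns the germs of $c_0,\dots,c_m$ at $y$. This covers values, gradients and all higher derivatives that exist there. A *deterministic method* receives $n,m,\kappa,\epsilon,x^0,z^0$ and the matrices $A_i$. It chooses each evaluation point, feasible or not, and its output as arbitrary functions of the earlier answers.

Let $M=m/\ln\kappa$. In Sections 2–4 we assume
$$\kappa\ge3,\qquad10^7\ln\kappa\le m\le\kappa,\qquad9\le\ln(1/\epsilon)\le\sqrt M.\tag{2.1}$$
Define
$$\Lambda=\sqrt{\kappa/5},\qquad t=\lceil16\ln\kappa\rceil,\qquad W=\lfloor M/100\rfloor,\qquad G=\lfloor\sqrt M/1000\rfloor,$$
$$L=\Big\lfloor\frac G4\ln\frac1\epsilon\Big\rfloor,\qquad D=\Big\lfloor\frac{\Lambda}{1000\sqrt G}\Big\rfloor,\qquad N=LD,\qquad\delta=\frac{D^2}{\Lambda^2},\qquad b_l=e^{-l/G}.$$
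The construction has $L$ levels. Level $l$ lasts for $D$ evaluations and has scale $b_l$.

From (2.1) we get $\ln\kappa\ge16$ and $\kappa\ge1.6\cdot10^8$. Hence $D\ge1$, $2N<\kappa^2$, $2tW\le0.34m$, and
$$3\le G\le\frac{\Lambda}{1600},\qquad t\le\frac\Lambda5,\qquad G^2\le\frac W{5000},\qquad L\le\frac W2,\qquad\delta\le\frac{10^{-6}}G.\tag{2.2}$$
We also use the geometric sums
$$\sum_{l'>l}b_{l'}\le Gb_l,\qquad\sum_{l'\ge l}b_{l'}^2\le Gb_l^2.\tag{2.3}$$

### 2.1 A Family of Programs

Let $\beta_0=\beta_D=1$ and $\beta_j=\sqrt D$ for $0<j<D$. For $a=(a_0,\dots,a_D)$ put
$$\phi(a)=\frac{\Lambda^2}D\sum_{j=0}^{D-1}\Big(\beta_ja_j-\beta_{j+1}a_{j+1}-\frac\delta D\Big)_+^2,\qquad h(a)=\|a\|^2+\phi(a).$$
The summands of $\phi$ are called *links*. We use two profiles.

- The *high* profile is $a^{hi}_j=1/\beta_j$, with $p^{hi}=3$.
- The *low* profile $a^{lo}$ is the maximizer of $a_0-a_D-h(a)/10$, with $p^{lo}=h(a^{lo})$. The maximum value is denoted by $\gamma$.

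Let $I$ be a set of $2tW$ indices, divided into $t$ groups of $W$ pairs each, and let $d=Nm$. The variables are
$$x=\big(\tau,\ (p_i)_{i\in I},\ (u_{il})_{i\in I,\,1\le l\le L}\big),\qquad\tau,p_i\in\mathbb R,\quad u_{il}\in\mathbb R^d,$$
so that $m\le n\le\kappa^5$. The starting point $x^0$ has $\tau=0$, all $u_{il}=0$, and all $p_i$ equal to $\sigma=2G/W$.

A *scenario* $\omega$ specifies, for each level $l$:

- one pair from each group, with no pair used at two levels;
- one low member and one high member in each of these pairs, the $t$ low members forming the set $T_l$;
- a matrix $E_l$ with orthonormal columns $e_{l0},\dots,e_{lD}\in\mathbb R^d$.

The point $x(\omega)$ has $\tau=1$. If $i$ is high at level $l$ it has $(p_i,u_{il})=b_l(p^{hi},E_la^{hi})$, and if $i$ is low at level $l$ it has $(p_i,u_{il})=b_l(p^{lo},E_la^{lo})$. Its other coordinates are zero. Define the linear function
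$$\psi_\omega(x)=\sum_{l=1}^Lb_l\sum_{i\in T_l}\Big[(e_{l0}-e_{lD})^Tu_{il}-\frac{p_i}{10}\Big].$$
Let $g(\omega)$ be the gradient of $t\tau-\psi_\omega(x)$, and put
$$q(\omega)=\Lambda g(\omega)-(x(\omega)-x^0),\qquad\pi(\omega)=x(\omega)-\frac{q(\omega)}{\Lambda^2},\qquad R^2=\|x(\omega)-x^0\|^2+\frac{\|q(\omega)\|^2}{\Lambda^2}.$$
Any two scenarios differ by a permutation of $I$ and an orthogonal map of $\mathbb R^d$ for each level. These maps fix $x^0$. Therefore $\|x(\omega)-x^0\|$, $\|q(\omega)\|$ and $R$ do not depend on $\omega$.

For a compact convex set $C$ containing $x^0$, the program $CP(\omega,C)$ maximizes $\tau$ subject to
$$R^2-\|x-x^0\|^2\ge0,\tag{2.4}$$
$$R^2-\|x-x^0\|^2-\Lambda^2\operatorname{dist}(x,C)^2\ge0,\tag{2.5}$$
$$p_i-\sum_{l=1}^L\Big[\frac{\|u_{il}\|^2}{b_l}+b_l\,\phi\Big(\frac{E_l^Tu_{il}}{b_l}\Big)\Big]\ge0,\qquad i\in I,\tag{2.6}$$
$$4tG+\sigma-\sum_{i\in I}p_i\ge0,\tag{2.7}$$
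and $m'=m-|I|-3\ge m/2$ copies of $1-\tau\ge0$. We take $z^0=-m/m'\ge-2$.

### 2.2 The Adversary

Fix a deterministic method that makes $N$ evaluations, at points $y^1,\dots,y^N$. The adversary chooses the scenario and the set $C$ as the method runs.

Link $j$ of level $l$ is given the number $(l-1)D+j+1$. A unit vector in $\mathbb R^d$ is *fresh* for level $l$ if it is orthogonal to the columns of $E_l$ chosen so far, and to all blocks $u_{il}$, $i\in I$, of the points $y^k$ and $\bar x^k$ defined so far. Fresh vectors exist because $D+2N|I|<d$. We write $B(y,\eta)$ for a closed ball.

**Adversary.**

*Initialization:* Let $Q_0=\{x^0\}$ and $\eta=tb_L^2/(100NR)$.

For $l=1,\dots,L$:

1. In each group draw an unused pair uniformly at random. Choose a fresh $e_{l0}$.
2. For $j=0,\dots,D-1$, with $k=(l-1)D+j+1$:
   - Let $\Omega_k$ be the set of scenarios that agree with all choices made so far, and let $C_k=\operatorname{conv}(Q_{k-1}\cup\pi(\Omega_k))$.
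   - Receive $y^k$ and let $\hat y^k$ be its projection onto $C_k$. Set $Q_k=\operatorname{conv}\big(Q_{k-1}\cup(C_k\cap B(\hat y^k,\eta))\big)$.
   - Write $\hat y^k$ as a convex combination of a point of $Q_{k-1}$ and a mean $\bar\pi^k=\mathbb E_{\mu_k}\pi(\omega)$, where $\mu_k$ is a finitely supported distribution on $\Omega_k$. Set $\bar x^k=\mathbb E_{\mu_k}x(\omega)$.
   - Choose a fresh $e_{l,j+1}$. Answer with the germs at $y^k$ of the program that has $C=C_k$ and only the links numbered at most $k$.
3. Choose the low member of each pair of level $l$ by an independent fair coin.

All sets $C_k$ and $Q_k$ are compact. The choices that are not random follow any fixed rule. At the end one scenario $\omega^*$ remains. We write $x^*,\psi,g,q,\pi^*$ for the objects attached to it, and from now on $T_l$ and $E_l$ refer to it. Put
$$C^-=Q_N,\qquad C^+=\operatorname{conv}(Q_N\cup\{\pi^*\}).$$

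## 3. Building Blocks for the Lower Bound

### 3.1 Preliminaries

**Lemma 3.1** *Every program $CP(\omega,C)$ satisfies A1–A3 with matrices that do not depend on $\omega$ or $C$. Moreover $x^0=w(z^0)$. If $\pi(\omega)\in C$, then $z^*=1$.*

*Proof.* Use the zero matrix for the linear functions and the identity for (2.4) and (2.5). The function $\operatorname{dist}(\cdot,C)^2$ is convex with a $2$-Lipschitz gradient, so (2.5) satisfies A3 with constant $1+\Lambda^2\le\kappa$.

For (2.6) use $\|x\|_i^2=\sum_l\|u_{il}\|^2/b_l$. The linearization error of $\phi$ along an increment $a$ is nonnegative and at most
$$\frac{\Lambda^2}D\sum_j(\beta_ja_j-\beta_{j+1}a_{j+1})^2\le4\Lambda^2\|a\|^2.$$
So (2.6) satisfies A3 with constant $1+4\Lambda^2\le\kappa$.

At $x^0$ the functions in (2.4) and (2.5) are positive and have zero gradient. Those in (2.6) and (2.7) all equal $\sigma$, and their gradients sum to zero. Finally $\partial F/\partial\tau=-m'-m/z^0=0$. Hence $x^0$ is the center.

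The point $x(\omega)$ satisfies (2.6) because $h(a^{hi})=\|a^{hi}\|^2\le3$ and $h(a^{lo})=p^{lo}$. It satisfies (2.7) by (2.3) and the bound $p^{lo}\le1$ from Lemma 3.2 below. If $\pi(\omega)\in C$, it satisfies (2.4) and (2.5) by the definition of $R$. Thus $z^*=1$. ■

**Lemma 3.2** *We have $0\le\gamma\le3.5\delta$ and $\|a^{lo}\|^2\le p^{lo}\le121\delta$. In particular $a_0^{lo}-p^{lo}/10\ge-0.012$.*

*Proof.* The arguments of the links sum to $a_0-a_D-\delta$. The Cauchy–Schwarz inequality therefore gives $a_0-a_D\le\delta+\sqrt{\delta h(a)}$. Since $\sqrt{\delta h}-h/10\le2.5\delta$ for all $h\ge0$, we get $\gamma\le3.5\delta$.

Taking $a=0$ shows $\gamma\ge0$. Thus $p^{lo}/10\le\delta+\sqrt{\delta p^{lo}}$, which implies $p^{lo}\le121\delta$. The last claim follows from $\delta\le10^{-6}$. ■

**Lemma 3.3** *If $\omega$ agrees with $\omega^*$ on all levels below $l$, then*
$$\frac12\|x(\omega)-x^*\|^2+\frac{\|q(\omega)-q\|^2}{2\Lambda^2}\le0.025\,\Lambda tb_l^2.$$
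*Furthermore $R^2\le\Lambda t/2$.*

*Proof.* Within one scenario, different levels occupy disjoint coordinates. Level $l'$ contributes at most $13tb_{l'}^2$ to $\|x(\omega)\|^2$ and at most $3tb_{l'}^2$ to $\|g(\omega)\|^2$. By (2.3) and the triangle inequality,
$$\|x(\omega)-x^*\|^2\le52tGb_l^2,\qquad\|g(\omega)-g\|^2\le12tGb_l^2.$$
Hence $\|q(\omega)-q\|^2\le(24\Lambda^2+104)tGb_l^2$. The left side in the lemma is then at most $40tGb_l^2$, and $G\le\Lambda/1600$ gives the first claim.

Next, $(x^0)^Tx^*\ge0$ and $\|x^0\|^2=8tG^2/W\le t$, so $\|x^*-x^0\|^2\le1+13tG+t\le14tG$. Also $\|g\|^2\le t^2+3tG$. By (2.2),
$$R^2\le(1+2/\Lambda^2)\|x^*-x^0\|^2+2\|g\|^2\le21tG+2t^2\le\Lambda t/2.\qquad■$$

### 3.2 Properties of the Adversary

**Lemma 3.4** *All answers are correct for both $CP(\omega^*,C^-)$ and $CP(\omega^*,C^+)$. Every point of $C^-$ is within distance $N\eta$ of $\operatorname{conv}\{x^0,\bar\pi^1,\dots,\bar\pi^N\}$.*

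*Proof.* A link numbered above $k$ involves only vectors chosen after $y^k$ was received. By freshness its argument at $y^k$ is $-\delta/D<0$, in every constraint (2.6). So it vanishes near $y^k$, and the answers for (2.6) are correct.

We have $Q_k\subseteq C_k$ and $\Omega_{k+1}\subseteq\Omega_k$, so $C_{k+1}\subseteq C_k$. Since the $Q_k$ increase and $\omega^*\in\Omega_k$,
$$C_k\cap B(\hat y^k,\eta)\subseteq C^-\subseteq C^+\subseteq C_k.$$
Projection is nonexpansive, so a point of $B(y^k,\eta)$ has its projection onto $C_k$ in the leftmost set. Its distances to $C^-$, $C^+$ and $C_k$ are therefore equal, and the answers for (2.5) are correct.

Suppose that $Q_{k-1}$ lies within $(k-1)\eta$ of the convex hull in the statement. Then so does $\hat y^k$, and $Q_k$ lies within $k\eta$ of it. The last claim follows by induction. ■

The next lemma says that each $\mu_k$ guesses wrongly about many pairs of its own level, and gives little slack to the low members of later levels.

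**Lemma 3.5** *For some outcome of the random choices, the following hold for every $k$, where $l$ is the level of evaluation $k$ and $\bar p^k_i$ are the $p$-coordinates of $\bar x^k$:*
$$\sum_{i\in T_l}\mu_k\{\omega: i\text{ is high in }\omega\}\ge\frac t4,\tag{3.1}$$
$$X_k:=\sum_{l'>l}\ \sum_{i\in T_{l'}}\frac{b_{l'}\,\bar p^k_i}{3b_l^2}\le\frac t4.\tag{3.2}$$

*Proof.* Condition on the history up to the choice of $\mu_k$. The pairs of level $l$ are then fixed, but their coins have not been tossed. The sum in (3.1) has $t$ independent terms in $[0,1]$, each of mean $1/2$. By Hoeffding's inequality, (3.1) fails with probability at most $e^{-t/8}$.

Consider the indices not used at levels $1,\dots,l$. In every scenario of $\Omega_k$ each of them has $p_i\le3b_l$. By (2.3), their $p_i$ sum to at most $4Gb_l$ in each group. The same bounds hold for $\bar p^k_i$, so every term of $X_k$ lies in $[0,1]$.

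Reveal the low members of the later levels one at a time. Each is conditionally uniform on at least $2(W-L)\ge W$ of these indices in its group. A term of level $l'$ thus has conditional mean at most $4Gb_{l'}/(3Wb_l)$. These bounds sum to at most $4tG^2/(3W)\le t/1000$. Since $2^s\le1+s$ on $[0,1]$, we get $\mathbb E\,2^{X_k}\le e^{t/1000}$. So (3.2) fails with probability at most $e^{t/1000}2^{-t/4}\le e^{-t/8}$.

The total probability of failure is at most $2Ne^{-t/8}\le2N/\kappa^2<1$. ■

We fix such an outcome from now on.

## 4. Analysis of the Adversary

By Lemma 3.1, $CP(\omega^*,C^+)$ has optimal value $1$. We bound the optimal value of $CP(\omega^*,C^-)$ with the affine function
$$J(v)=q^T(v-\pi^*)/\Lambda.$$

**Lemma 4.1** *Every feasible point $x$ of $CP(\omega^*,C)$ satisfies $t(\tau-1)\le\max_{v\in C}J(v)$.*

*Proof.* Let $i\in T_l$ and $a=E_l^Tu_{il}/b_l$. Constraint (2.6) gives $p_i\ge b_lh(a)$, so
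$$(e_{l0}-e_{lD})^Tu_{il}-p_i/10\le b_l\big(a_0-a_D-h(a)/10\big)\le b_l\gamma.$$
Equality holds at $x^*$. Therefore
$$\psi(x)\le\psi(x^*)=t\gamma\sum_{l=1}^Lb_l^2,\tag{4.1}$$
and so $t(\tau-1)\le g^T(x-x^*)$.

Let $v$ be the projection of $x$ onto $C$. The function $H(x,v)=\|x-x^0\|^2+\Lambda^2\|x-v\|^2$ is jointly convex. At $(x^*,\pi^*)$ it has value $R^2$ and gradient $(2\Lambda g,-2q)$. By (2.5),
$$0\ge H(x,v)-R^2\ge2\Lambda g^T(x-x^*)-2q^T(v-\pi^*).$$
Thus $g^T(x-x^*)\le J(v)$. ■

**Lemma 4.2** *If evaluation $k$ belongs to level $l$, then $\psi(\bar x^k)-\psi(x^*)\ge0.085\,tb_l^2$.*

*Proof.* The levels below $l$ contribute equally to $\psi(\bar x^k)$ and $\psi(x^*)$. By (2.2), (2.3) and Lemma 3.2, the remaining levels contribute at most $t\gamma Gb_l^2\le0.001\,tb_l^2$ to $\psi(x^*)$.

Consider level $l$ of $\psi(\bar x^k)$. The vector $e_{lD}$ was chosen after $\bar x^k$, so its terms vanish. All scenarios in $\Omega_k$ share $e_{l0}$ and the pairs of level $l$. For $\omega\in\Omega_k$ and $i\in T_l$, the value of $e_{l0}^Tu_{il}-p_i/10$ at $x(\omega)$ is $0.7b_l$ if $i$ is high in $\omega$. If $i$ is low in $\omega$, it is at least $-0.012b_l$ by Lemma 3.2. By (3.1), level $l$ contributes at least $(0.175-0.012)tb_l^2$.

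For $l'>l$, both $e_{l'0}$ and $e_{l'D}$ were chosen after $\bar x^k$. These levels therefore contribute exactly $-0.3b_l^2X_k$, which is at least $-0.075\,tb_l^2$ by (3.2).

Since $0.175-0.012-0.075-0.001>0.085$, the lemma follows. ■

**Lemma 4.3** *For all $v\in C^-$ we have $J(v)\le-tb_L^2/20$.*

*Proof.* For any scenario $\omega$, the definitions of $q$ and $\pi$ give
$$q^T(\pi(\omega)-\pi^*)=\Lambda g^T(x(\omega)-x^*)+(x^*-x^0)^T(x^*-x(\omega))+\frac{q^T(q-q(\omega))}{\Lambda^2}.$$
Both $x(\omega)$ and $x^*$ have $\tau=1$, so the first term equals $\Lambda[\psi(x^*)-\psi(x(\omega))]$. Vectors $v,v'$ of equal norm satisfy $v^T(v-v')=\frac12\|v-v'\|^2$. Hence the other two terms add up to the expression bounded in Lemma 3.3. Averaging over $\mu_k$ and using Lemma 4.2, we obtain
$$J(\bar\pi^k)\le(-0.085+0.025)tb_l^2\le-0.06\,tb_L^2.$$

At the starting point,
$$J(x^0)=-g^T(x^*-x^0)+R^2/\Lambda=-t+\psi(x^*)-\psi(x^0)+R^2/\Lambda.$$
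Here $\psi(x^*)\le t\gamma G\le t/100$ by (4.1), and $-\psi(x^0)\le tG\sigma/10\le t/100$. With Lemma 3.3 this gives $J(x^0)\le-0.48t$.

Thus $J\le-0.06\,tb_L^2$ on $\operatorname{conv}\{x^0,\bar\pi^1,\dots,\bar\pi^N\}$. The gradient of $J$ has norm $\|q\|/\Lambda\le R$. By Lemma 3.4, passing to $C^-$ adds at most $RN\eta=0.01\,tb_L^2$. ■

**Theorem 4.1** *Let $\kappa$, $m$ and $\epsilon$ satisfy (2.1). Consider a deterministic method that makes at most*
$$10^{-6}\Big(\frac m{\ln\kappa}\Big)^{1/4}\sqrt\kappa\,\ln\frac1\epsilon$$
*evaluations. There is a program with $m$ constraints and at most $\kappa^5$ variables, satisfying A1–A3 with $x^0=w(z^0)$, for which the output of the method is not $\epsilon$-optimal.*

*Proof.* We have $L\ge G\ln(1/\epsilon)/5$, $D\ge\Lambda/(2000\sqrt G)$ and $G\ge\sqrt M/2000$. Hence
$$N\ge10^{-4}\Lambda\sqrt G\,\ln(1/\epsilon)\ge10^{-6}M^{1/4}\sqrt\kappa\,\ln(1/\epsilon).$$
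Adding dummy evaluations, we may assume that the method makes exactly $N$. By Lemmas 3.1 and 3.4 it returns the same point on $CP(\omega^*,C^-)$ and on $CP(\omega^*,C^+)$.

If this point is infeasible for the first program, we are done. Otherwise Lemmas 4.1 and 4.3 show that its objective value satisfies
$$1-\tau\ge\frac{e^{-2L/G}}{20}\ge\frac{\sqrt\epsilon}{20}>3\epsilon,$$
since $\epsilon\le e^{-9}$. The second program has $z^*=1$ and $z^*-z^0\le3$, so the point is not $\epsilon$-optimal for it. ■

**Remark.** Take $m=\kappa$ and $\epsilon=e^{-9}$. Any dimension-free bound $O(m^a\kappa^b\ln(1/\epsilon))$ for a deterministic method must then have $a+b\ge3/4$. In particular, $b=1/2$ forces $a\ge1/4$.

## 5. Analysis of a Matching Algorithm

We return to a general program satisfying A1–A3 and discard the notation of the examples. An evaluation now returns only values and gradients. Assume $m\le\kappa^2$, and let
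$$\theta=\frac1{3m^{1/4}\sqrt\kappa},\qquad\text{so that}\quad\theta\sqrt m\le\frac13.$$
Let $Y$ be the set of points evaluated so far. For $i=1,\dots,2m$ define the upper models
$$U_i(v)=\min_{y\in Y}\big\{c_i(y)+\nabla c_i(y)^T(v-y)-\|v-y\|_i^2\big\}\ \ge\ c_i(v).$$
The set $K=\{v:U_i(v)\ge0,\ i=1,\dots,2m\}$ is convex, contains $P_z$, and is compact by A2. For the current iterate $x$ put
$$\Psi(v)=\frac1\theta\sum_{i=1}^{2m}\ln\Big(1-\theta+\theta\frac{U_i(v)}{c_i(x)}\Big),\qquad\Delta=\max_{v\in K}\Psi(v).$$

**Algorithm.**

*Initialization:* Set $(x,z)=(x^0,z^0)$ and evaluate at $x^0$.

Repeat:

1. Let $v$ maximize $\Psi$ on $K$, with value $\Delta$. Evaluate at $y=(1-\theta)x+\theta v$.
2. Denote the updated objects by $U_i',K',\Psi'$. Let $v'$ maximize $\Psi'$ on $K'$, with value $\Delta'$.
3. If $\Delta-\Delta'\le\theta m$, set $x\leftarrow(1-\theta)x+\theta v'$ and evaluate there. Otherwise keep $x$.
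4. Set $z\leftarrow z+\frac\theta6(c_0(x)-z)$.

Step 4 has the form used in [7, 11]. Step 3 is the serious or null step of bundle methods [5]. For a single function, acceleration through quadratic models appears in [2, 4, 10]. We show that the algorithm maintains $\Delta\le m$.

**Lemma 5.1** *Let $v$ maximize $\Psi$ on $K$, and let $s_i=(1-\theta)c_i(x)+\theta U_i(v)$. Then for all $u\in K$,*
$$\sum_{i=1}^{2m}\frac{U_i(u)+\|u-v\|_i^2}{s_i}\le\sum_{i=1}^{2m}\frac{U_i(v)}{s_i}\le2m+(1-\theta)\Delta.$$

*Proof.* The function $U_i+\|\cdot\|_i^2$ is a minimum of affine functions. Hence, for $0<\lambda\le1$,
$$U_i(v+\lambda(u-v))\ge U_i(v)+\lambda\big[U_i(u)-U_i(v)+(1-\lambda)\|u-v\|_i^2\big].$$
Insert this in $\Psi(v+\lambda(u-v))\le\Psi(v)$, divide by $\lambda$, and let $\lambda\to0$. This gives the first inequality. The second follows by summing
$$\frac{U_i(v)}{s_i}-1=\frac{1-\theta}\theta\Big(1-\frac{c_i(x)}{s_i}\Big)\le\frac{1-\theta}\theta\ln\frac{s_i}{c_i(x)}.\qquad■$$

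**Lemma 5.2** *Suppose that $c_i(x)>0$ for $i=1,\dots,2m$ and $\Delta\le m$ before Step 1. After Step 3 these $c_i(x)$ are still positive, and $\Delta\le(1-\theta/2)m$.*

*Proof.* If $x$ is kept, then $\Delta'<\Delta-\theta m\le(1-\theta)m$. So suppose $\Delta-\Delta'\le\theta m$. Put
$$s_i'=(1-\theta)c_i(x)+\theta U_i'(v'),\qquad\xi_i=\frac{s_i'}{s_i},\qquad S=\sum_i\frac{\|v'-v\|_i^2}{s_i}.$$
Since $U_i'\le U_i$, Lemma 5.1 with $u=v'$ gives $\sum_i(\xi_i-1)\le-\theta S$. Therefore
$$\theta^2m\ge\theta(\Delta-\Delta')=-\sum_i\ln\xi_i\ge\theta S+\sum_i(\xi_i-1-\ln\xi_i).$$
All terms on the right are nonnegative, and $\theta^2m\le1/9<\ln2-1/2$. Hence $S\le\theta m$ and every $\xi_i\ge1/2$. The numbers $\zeta_i=\kappa\theta^2\|v'-v\|_i^2/s_i'$ thus satisfy
$$\sum_i\zeta_i\le2\kappa\theta^3m=\tfrac29\,\theta\sqrt m<\tfrac12.\tag{5.1}$$

Let $x^+$ be the new iterate and $\ell_i$ the linearization of $c_i$ at $y$. We have $x^+-y=\theta(v'-v)$, $\ell_i(x)\ge c_i(x)$ and $\ell_i(v')\ge U_i'(v')$. By A3,
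$$c_i(x^+)\ge(1-\theta)\ell_i(x)+\theta\ell_i(v')-\kappa\theta^2\|v'-v\|_i^2\ge(1-\zeta_i)s_i'>0.$$

The evaluation at $x^+$ only lowers the models and shrinks $K'$. So at any $u$ in the new set $K$, the $i$th logarithm in the new $\Psi$ is at most
$$\ln\Big((1-\theta)(1-\zeta_i)+\theta\frac{U_i'(u)}{s_i'}\Big)-\ln(1-\zeta_i)\le\theta\Big(\frac{U_i'(u)}{s_i'}-1\Big)+\theta\zeta_i+\zeta_i^2.$$
Here we used $\ln a\le a-1$, and $-\ln(1-\zeta)\le\zeta+\zeta^2$ for $0\le\zeta\le1/2$. Sum over $i$, divide by $\theta$, and apply (5.1) and Lemma 5.1 for $\Psi'$. The new $\Delta$ is at most
$$(1-\theta)\Delta'+\tfrac29\theta\sqrt m+\tfrac4{81}\theta m\le(1-\theta/2)m.\qquad■$$

**Lemma 5.3** *If $\Delta\le m$ before Step 4, then $z^*-z\le5(c_0(x)-z)$, and Step 4 increases $\Delta$ by at most $\theta m/2$.*

*Proof.* For $v\in K$ put $\varrho=U_{2m}(v)/c_{2m}(x)$. Each of the first $m$ terms of $\Psi(v)$ is at least $\theta^{-1}\ln(1-\theta)\ge-3/2$. The last $m$ terms are equal, so
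$$\theta^{-1}\ln(1+\theta(\varrho-1))\le5/2.\tag{5.2}$$
Since $\theta\le1/3$, this gives $\varrho\le1+3(e^{5/6}-1)<5$. Taking $v$ to be an optimal solution proves the first claim.

Let $\alpha=\theta/6$. Step 4 shrinks $K$ and replaces $\varrho-1$ by $(\varrho-1)/(1-\alpha)$. By concavity, $\ln(1+a/(1-\alpha))\le(1-\alpha)^{-1}\ln(1+a)$. So by (5.2), $\Psi(v)$ increases by at most $\frac\alpha{1-\alpha}\cdot\frac52m\le\theta m/2$. ■

**Theorem 5.1** *Suppose that A1–A3 hold, $m\le\kappa^2$, and $f(x^0,z^0)\le m/(3\kappa)$. Then all iterates $x^k$ are feasible, $c_0(x^k)>z^k$, and*
$$\frac{z^*-z^{k+1}}{z^*-z^k}\le1-\frac1{90\,m^{1/4}\sqrt\kappa}.$$
*For $0<\epsilon<1$, an $\epsilon$-optimal point is found with at most $1+2\lceil90\,m^{1/4}\sqrt\kappa\ln(1/\epsilon)\rceil$ evaluations, some of which may be at infeasible points.*

*Proof.* Let $\lambda=1/(3\kappa)\le\theta$. At initialization, A3 gives for every $v\in K$
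$$c_i(x^0+\lambda(v-x^0))\ge(1-\lambda)c_i(x^0)+\lambda U_i(v).$$
By concavity of the logarithm,
$$f(x^0,z^0)\ge\sum_{i=1}^{2m}\ln\Big(1-\lambda+\lambda\frac{U_i(v)}{c_i(x^0)}\Big)\ge\lambda\Psi(v).$$
Thus $\Delta\le m$ initially. Lemmas 5.2 and 5.3 preserve this bound, and Step 4 keeps $c_0(x)-z$ positive. By Lemma 5.3, each iteration increases $z$ by at least $\theta(z^*-z)/30$. Each iteration uses at most two evaluations. ■

**Remark.** For $m>\kappa^2$ the same order of complexity follows from the argument in [3, Section 4]. At a feasible $x$, replace each $c_i(v)$ by its lower bound $c_i(x)+\nabla c_i(x)^T(v-x)-\kappa\|v-x\|_i^2$ and solve the resulting program. If $\tilde x$ is optimal for $(CP)$, these lower bounds are at least $(1-1/\kappa)c_i(x)+c_i(\tilde x)/\kappa$ at $v=x+(\tilde x-x)/\kappa$. So the gap contracts by $1-1/\kappa$ per evaluation, and $\kappa<m^{1/4}\sqrt\kappa$ in this range.

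## 6. Conclusions

Suppose that every function comes with a Hessian approximation of quality $\kappa$, and that a center is given. In the range (2.1), the dimension-free complexity of deterministic methods is $m^{1/4}\sqrt\kappa\ln(1/\epsilon)$ evaluations, up to a factor $O((\ln\kappa)^{1/4})$. Thus, at the accelerated rate, the exponent of $m$ in path following can be lowered from $1/2$ to $1/4$ and no further. Exact Hessians do not lower it, and neither does leaving the trajectory of centers.

These results count evaluations. Each iteration of our algorithm solves two explicit convex programs, and we have not bounded the number of Newton systems that this takes. The lower bound uses determinism, since the set $C$ in (2.5) is built from the points that the method evaluates. We do not know the complexity for randomized methods, for $m$ much larger than $\kappa$, or for $\ln(1/\epsilon)$ much larger than $\sqrt m$.
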